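\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxed,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\source}{\mathrm{source}}
\newcommand{\sink}{\mathrm{sink}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{\textbf{Iterating or Eliminating: The Price of Precision\\ in Distributed Electrical Flow Computation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
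Known distributed solvers for electrical flows converge geometrically: each further bit of the answer costs the same number of rounds. On a network with $n$ nodes and diameter $D$, the best of them obtain $B$ bits in $n^{o(1)}(\sqrt n+D)B$ rounds. The known lower bound $\Omt(\sqrt n+D)$ does not grow with $B$. We ask what precision really costs.

We consider messages of $O(\log n)$ bits, polynomially bounded integer conductances, $\log^2n\le B\le n^{1/3}$ and $D\ge\log^2 n$. We prove that in the worst case every protocol needs
\[
\Omt\Big(D+\sqrt{nB}+\min\big\{DB,\;(n^2DB)^{1/4}\big\}\Big)
\]
rounds, even if the agents know the topology and only the conductances are unknown. For such agents we give a protocol that attains this bound up to a factor $n^{o(1)}$, with $(nB)^{0.537}$ in place of $\sqrt{nB}$. The two bounds agree when $D\ge\sqrt n$ and $B\le n^{0.3}$, and their exponents agree throughout if the exponent of matrix multiplication is $2$. For agents that do not know the topology, $O(D)+n^{o(1)}(nB)^{2/3}$ rounds suffice.
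\end{abstract}

\section{Introduction}

Electrical flows are a basic tool of network optimization, and they appear in models of slime molds and ant colonies. With this motivation, Becchetti, Bonifaci and Natale \cite{BBN} asked whether a network of agents can solve its own Kirchhoff equations, and how much time and communication this takes. They analyzed Jacobi's method and a token diffusion process, and showed that both converge geometrically, the second one in expectation.

Much faster protocols are now known. With messages of $O(\log n)$ bits, Forster et al.\ \cite{FGLPSY} reach error $\varepsilon$ in $n^{o(1)}(\sqrt n+D)\log(1/\varepsilon)$ rounds, where $D$ is the hop diameter. They also show that $\Omt(\sqrt n+D)$ rounds are necessary. This settles the cost of the first few bits. The dependence on $B=\log_2(1/\varepsilon)$, however, is still that of Jacobi's method, and the lower bound says nothing about it.

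Many bits can be needed. Even with unit conductances, potentials and currents can be exponentially small, and a ``resolution limit'' for small potentials is already pointed out in \cite{BBN}. This leaves two questions:
\begin{enumerate}
\item[(Q1)] Is geometric convergence forced on a network with bounded bandwidth, or can later bits be cheaper than the first ones?
\item[(Q2)] How many rounds do $B$ bits cost, as a function of $n$, $D$ and $B$?
\end{enumerate}

\subsection{Our contribution}

All our results are worst-case bounds for messages of $O(\log n)$ bits, unrestricted local computation and polynomially bounded integer conductances, in the range $\log^2n\le B\le n^{1/3}$ and $\log^2 n\le D\le n$. They therefore concern errors below any inverse polynomial. Let
\begin{equation}\label{eq:phi}
\Phi=D+\sqrt{nB}+\min\big\{DB,\;(n^2DB)^{1/4}\big\}.
\end{equation}

\begin{enumerate}
\item We give a \emph{mixed-precision elimination} method whose running time is sublinear in $B$ (Theorem~\ref{thm:upper}). If the agents know the topology, but not the conductances, it takes $n^{o(1)}(\Phi+(nB)^{0.537})$ rounds, and a variant takes $n^{o(1)}(\sqrt n\,B^{3/4}+DB)$ rounds. If they do not know the topology, it takes $O(D)+n^{o(1)}(nB)^{2/3}$ rounds.

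\item We prove that \emph{every} randomized protocol needs $\Omega(\Phi/\log^2n)$ rounds, even when the topology is known (Theorem~\ref{thm:lower}). No assumption is made on the content of the messages.
\end{enumerate}

For known topology, $D\ge\sqrt n$ and $B\le n^{0.3}$, this answers (Q2) up to a factor $n^{o(1)}$ (Corollary~\ref{cor:tight}). The answer to (Q1) depends on the diameter, and not monotonically. Let $D=n^{\alpha}$ and $B=n^{\beta}$, with $\beta>0$ small enough in terms of $\alpha$. Up to $n^{o(1)}$, the cost is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Diameter & Rounds for $B$ bits & Topology\\
\hline
$0<\alpha<1/2$ & between $\sqrt n\,B^{1/2}$ and $\sqrt n\,B^{3/4}$ & known\\
$1/2\le\alpha<2/3$ & $DB$ & known or unknown\\
$\alpha=2/3$ & $DB^{1/4}$ & known\\
$2/3<\alpha\le1$ & $D$ & known or unknown\\
\hline
\end{tabular}
\end{center}

For $D<\sqrt n$ a gap remains. The exponent $0.537$ can be replaced by any constant above $(2\omega-2)/(3\omega-2)$, where $\omega$ is the exponent of matrix multiplication. Improving our lower bound by a polynomial factor, anywhere in our range, would therefore prove that $\omega>2$.

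\subsection{Related work}

\paragraph{Distributed Laplacian solvers.}
The closest works are \cite{FGLPSY} and its refinement by Anagnostides et al.\ \cite{ALHZG}. For known topology, the latter obtain $n^{o(1)}\mathrm{SQ}(\graph)B$ rounds and a lower bound of $\Omt(\mathrm{SQ}(\graph))$. Here $\mathrm{SQ}$ is the shortcut quality, which is $\widetilde\Theta(\sqrt n+D)$ in the worst case. We use their solver as a black box for $O(\log n)$ bits. We know of no earlier lower bound in this model that grows with $B$, apart from the immediate $\Omega(B/\log n)$.

\paragraph{Elimination and routing.}
Our method uses nested dissection \cite{George}, iterative refinement \cite{Moler} and Newton's iteration for the inverse \cite{PanReif}. Its separators form a well-linked decomposition \cite{CKS}, analyzed by the region growing of Leighton and Rao \cite{LR}. Fast matrix multiplication is distributed as in Censor-Hillel et al.\ \cite{CKKLPS}. The new ingredient is to eliminate each length scale at a precision proportional to its latency.

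\paragraph{Lower bounds on networks.}
Our hard instances use the paths and trees of Peleg and Rubinovich \cite{PR} and Das Sarma et al.\ \cite{DasSarma}. Turning a large diameter into a bound on the number of two-party messages is an idea of Nanongkai, Das Sarma and Pandurangan \cite{NDP}. Signs are encoded by Gremban's double cover \cite{Gremban}.

\paragraph{Lower bounds for linear systems.}
Arjevani and Shamir \cite{AS} bound the convergence rate of distributed quadratic optimization under a structural assumption on the iterates, and treat unrestricted protocols with one round. The total number of bits is studied in \cite{VWW,GLPSWY}, and the number of matrix-vector queries in \cite{DEM}. We need a joint bound on bits, messages and precision for unrestricted protocols, which we prove by an entropy argument (Theorem~\ref{thm:twoparty}).

\subsection{Outline}
Section~\ref{se:prelim} fixes the model and recalls the tools we use. Section~\ref{se:upper} presents and analyzes the elimination method. Section~\ref{se:lower} proves the lower bound and compares it with the upper bounds. Section~\ref{se:outlook} discusses what remains open.

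\section{Preliminaries on the model and notation}\label{se:prelim}

Let $\graph=(\nodes,\edges,w)$ be a connected graph with at most $n$ nodes, hop diameter at most $D$, and integer conductances in $[1,n^{a}]$ for a constant $a\ge8$. Let $L$ be its Laplacian. Let $\vec b$ be $1$ at the source, $-1$ at the sink and $0$ elsewhere, and let $\vec p$ solve $L\vec p=\vec b$ with $p_{\sink}=0$. A protocol \emph{computes $B$ bits} if, with probability at least $2/3$, all nodes $v$ output numbers within $2^{-B}$ of their potentials $p_v$. This is equivalent to the relative error in energy norm used in \cite{FGLPSY}, up to $O(\log n)$ bits and $O(D)$ rounds. Throughout, $n$ is large, $\log^2n\le B\le n^{1/3}$ and $\log^2n\le D\le n$.

We work in the CONGEST model. In each round a node sends $O(\log n)$ bits to each neighbour. Nodes have identifiers of $O(\log n)$ bits and know $n$, $D$, $B$ and their incident conductances. Local computation is free. As in \cite{ALHZG}, there is a common random string.\footnote{By Newman's argument \cite{Newman}, it can be replaced by a seed of $O(\log n)$ bits, broadcast in $O(D)$ rounds.} The \emph{topology is known} if, in addition, every node knows the unweighted graph $(\nodes,\edges)$. This is the Supported CONGEST model.

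We write $f\lesssim g$ for $f\le n^{o(1)}g$, while $\Ot$ and $\Omt$ hide powers of $\log n$. All our subroutines succeed with high probability (w.h.p.) and are called polynomially many times.

\paragraph{Digits.}
Let $M$ be $L$ without the row and column of the sink, and let $N=n^{O(1)}$ be a power of two with $N\ge 2n^{a+1}$. The eigenvalues of $M$ lie in $[1/N,N]$. So do those of its principal submatrices and of their Schur complements. A \emph{digit} is a digit in base $N$, and fits in $O(1)$ messages. A number is known \emph{to $j$ digits} if it is known within $N^{-j}$. Multiplying by one of these matrices, by its inverse or by a block of $M$ loses $O(1)$ digits of accuracy. So does passing between the Euclidean and maximum norms. We use this without further comment.

Let $H$ be a matrix indexed by a set of nodes. A \emph{$(q,j)$-solve} for $H$ receives $q$ vectors $\vec r$ with $\|\vec r\|_\infty\le1$, where entry $v$ is held by node $v$. For each of them it returns a vector $\vec x$, held in the same way, with $O(j)$ digits per entry and $\|\vec r-H\vec x\|_\infty\le N^{-j}$. A $(1,B)$-solve for $M$ is enough to compute $B$ bits.

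\begin{fact}[Refinement]\label{fa:refine}
Suppose each node knows its row of $H$. Then a $(q,tj)$-solve reduces to $t$ successive $(q,j)$-solves, after each of which every node learns the output on the support of its row.
\end{fact}
Indeed, the nodes replace $\vec r$ by $N^j(\vec r-H\vec x)$, exactly, and repeat. At the end they add up the rescaled outputs.

In an \emph{aggregation of congestion $\rho$} we are given connected sets of nodes, called parts, with every node in at most $\rho$ of them. A node knows the names of its parts and holds an $O(\log n)$-bit value for each. All members of a part must learn the aggregate of its values under a given commutative and associative operation.

\begin{fact}[\cite{FGLPSY}, in the form of {\cite[Section 4]{ALHZG}}]\label{fa:solver}
On a connected network with $O(n)$ nodes and polynomially bounded weights, a Laplacian system can be solved w.h.p.\ to any inverse polynomial accuracy with $n^{o(1)}$ CONGEST rounds and $n^{o(1)}$ aggregations of congestion $n^{o(1)}$.\footnote{A network with few nodes can be padded with pendant nodes that are simulated locally.}
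\end{fact}

\begin{fact}[Random delays \cite{LMR,Ghaffari}]\label{fa:delay}
Consider polynomially many protocols of at most $t$ rounds each, which together send at most $\rho$ messages over any edge. They can be run together in $\Ot(t+\rho)$ rounds, w.h.p.
\end{fact}

\section{A mixed-precision elimination method}\label{se:upper}

Suppose we are willing to spend $\ell$ rounds per digit. Communication over distance $\ell j$ is then affordable once every $j$ digits, so it must yield $j$ digits each time. This calls for an inverse that has been precomputed to $j$ digits. On the other hand, removing about $n/(\ell j)$ nodes cuts all interaction over distance $\ell j$. The inverses that need many digits are therefore small.

The method has two parameters, a length $2\le\ell\le n$ and a precision $1\le J\le B$. Let
\[
K=n/\ell,\qquad \sigma=2^{\lceil\sqrt{\log n}\rceil},\qquad j_i=\sigma^i,\qquad \ell_i=\ell j_i ,
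\]
and let $I$ be the least integer with $j_I\ge J$. Then $I=O(\sqrt{\log n})$ and $j_{I+1}\lesssim J$. A \emph{layout} specifies, for each level $0\le i\le I$, a set $S_i$ of $\lesssim K/j_i$ nodes and a family of disjoint connected \emph{clusters}, such that every component of $\graph-S_i$ lies in one cluster. The levels need not be nested.

For $0\le i\le I+1$, let $U_i=\{\sink\}\cup S_i\cup\dots\cup S_I$, and let $M_i$ be the principal submatrix of $L$ on $\nodes\setminus U_i$. Thus $M_{I+1}=M$. For $i\ge1$, the \emph{terminals} of level $i$ are the nodes of $X_i=U_{i-1}\setminus U_i\subseteq S_{i-1}$. There are $\lesssim K/j_i$ of them. Write
\begin{equation}\label{eq:schur}
M_i=\begin{pmatrix}M_{i-1}&F_i\\F_i^{\top}&H_i\end{pmatrix},
\qquad \Sigma_i=H_i-F_i^{\top}M_{i-1}^{-1}F_i .
\end{equation}
For $i\le I$, the Schur complement $\Sigma_i$ is block diagonal, with one block for each cluster of level $i$. The solution of $M_i(\vec x,\vec x')=(\vec r,\vec r')$ is
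\begin{equation}\label{eq:elim}
\vec x'=\Sigma_i^{-1}\big(\vec r'-F_i^{\top}M_{i-1}^{-1}\vec r\big),\qquad
\vec x=M_{i-1}^{-1}\big(\vec r-F_i\vec x'\big).
\end{equation}
A product with $F_i$ or $F_i^\top$ is an exchange between neighbours. Algorithm~\ref{algo:elim} summarizes the method.

\begin{algorithm}[ht]
\DontPrintSemicolon
\tcp{Step 1: Layout}
choose the sets $S_i$ and the clusters, and make the sets $U_i$ known to all nodes\;
\tcp{Step 2: Elimination}
\For{$i=1,\dots,I+1$}{
 compute $\Sigma_i$ to $j_i+O(1)$ digits by \eqref{eq:schur}, each terminal obtaining its row\;
 \lIf{$i\le I$}{invert $\Sigma_i$ to $j_i+O(1)$ digits inside the clusters of level $i$}
}
\tcp{Step 3: Substitution}
solve for $M_{I+1}$ recursively by \eqref{eq:elim} and refinement, gaining $J$ digits per pass at level $I+1$ and $j_i$ digits per pass at level $i\le I$\;
\caption{Mixed-precision elimination.}\label{algo:elim}
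\end{algorithm}

\subsection{Separators and clusters}

Given node weights $a(v)$, a \emph{demand} assigns nonnegative amounts to pairs of nodes. It is \emph{admissible} if each $v$ is an endpoint of at most $a(v)$ units. The next lemma is a version of well-linked decomposition with node capacities and short paths.

\begin{lemma}\label{le:decomp}
Let $1\le t\le n^2$ and $a:\nodes\to[1/t,1]$. There is a set $S$ with $|S|\le\lambda\, a(\nodes)$, where $\lambda=3\log_2n$, with the following property. In each component $C$ of $\graph-S$, every admissible demand can be routed fractionally, on paths of $O(t\log n)$ hops, with at most $O(\log^2n)$ units through any node.
\end{lemma}
\begin{proof}
Start with $S=\emptyset$. Suppose some component has a partition $(A,Z,A')$, with no edge between $A$ and $A'$, such that $|Z|<\min\{a(A),a(A')\}$. Add $Z$ to $S$, and charge $a(v)$ to every node $v$ of the lighter side. Whenever $v$ is charged, the weight of its component at least halves, so this happens at most $\log_2(nt)\le\lambda$ times. We end with $|S|\le\lambda a(\nodes)$ and no such partition.

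Fix a component $C$ and an admissible demand, and let $R=100\ln(4nt)$. By linear programming duality, it suffices to show the following: for every probability vector $y$ on $C$, the demand can be routed on paths with at most $2Rt$ nodes at total cost $O(\log^2n)$, where a path costs the sum of $y$ over its nodes.

For $\tau\ge1/n$, give node $v$ the length $z(v)=y(v)/\tau+1/t$. The length of a path counts all its nodes. Let $W$ be the set of nodes whose ball of radius $R$ has weight at most $a(C)/2$. We claim that
\begin{equation}\label{eq:core}
a(W)\le4/\tau .
\end{equation}

To see this, we carve balls out of $C$. Take a remaining node $u\in W$ and measure distances from $u$ in the remaining graph. Let $A_r=\{v:\mathrm{dist}(v)\le r\}$ and $Z_r=\{v:\mathrm{dist}(v)-z(v)\le r<\mathrm{dist}(v)\}$. Then $Z_r$ separates $A_r$ from the other remaining nodes. The function $f(r)=a(u)+\int_0^r|Z_s|\,ds$ is at least $1/t$ and at most $a(u)+z(A_r\cup Z_r)\le3n$. It cannot grow at relative rate $1/100$ throughout $[0,R]$, so some $r\le R$ has
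\[
100\,|Z_r|\le f(r)\le y(A_r\cup Z_r)/\tau+2a(A_r\cup Z_r).
\]
Remove $A_r\cup Z_r$, which contains $u$. Repeat until $W$ is exhausted or the removed weight $m$ exceeds $a(C)/4$.

Let $A$ and $Z$ be the unions of the sets $A_r$ and $Z_r$ used, and let $A'$ be the rest of $C$. Suppose that $m\ge1/\tau$. Then $a(Z)\le|Z|\le0.03m$, so $a(A)\ge0.97m$. The last ball weighs at most $a(C)/2$, so $m\le\frac34a(C)+0.03m$ and $a(A')\ge0.2m$. This is a forbidden partition. Hence $m<1/\tau$, and either stopping condition gives \eqref{eq:core}.

The balls of two nodes outside $W$ intersect. Such nodes are therefore joined by a path with at most $2Rt$ nodes and cost at most $2R\tau$. For $\tau\ge5t$, the set $W$ is empty by \eqref{eq:core}. Route each pair on its cheapest path with at most $2Rt$ nodes. The total demand is at most $n$, and at most $4/\tau$ units pay more than $2R\tau$. The total cost is thus at most $2R\big(1+\int_{1/n}^{5t}4\,d\tau/\tau\big)=O(\log^2n)$.
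\end{proof}

\paragraph{The layout for known topology.}
Let $S_{-1}=\emptyset$. For $i=0,\dots,I$, obtain $S_i$ from Lemma~\ref{le:decomp} with $t=\ell_i$ and
\[
a(v)=\frac1{\ell_i}+\frac{[v\in S_{i-1}]}{2\lambda\sigma}.
\]
The clusters are the components of $\graph-S_i$. We have $|S_i|\le\lambda n/\ell_i+|S_{i-1}|/(2\sigma)$, so $|S_i|\le2\lambda K/j_i$ by induction. Every node computes this layout by itself, and only the name of the sink has to be broadcast.

\paragraph{The layout for unknown topology.}
We use the clustering by exponential shifts of Miller, Peng and Xu \cite{MPX}. In $\Ot(\ell_i)$ rounds it partitions $\nodes$ into clusters with spanning trees of depth $\Ot(\ell_i)$, such that each node has a neighbour in another cluster with probability $O(1/\ell_i)$. Let $S_i$ be the set of nodes that do. The best of $O(\log n)$ trials has $|S_i|=O(K/j_i)$ w.h.p. A breadth-first tree of $\graph$ compares all trials of all levels and broadcasts the chosen sets in $O(D)+\Ot(K+1)$ rounds.

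\subsection{Computing inside a cluster}

Step 2 solves many systems at once. The next lemma shows that they can share their latency.

\begin{lemma}\label{le:direct}
Let $0\le i\le I$ and $1\le q\le n$. A $(q,j)$-solve for $M_i$ takes $\lesssim j(\ell_i+q)$ rounds if the topology is known, and $\lesssim j(\ell_i+\sqrt{nq})$ rounds otherwise.
\end{lemma}
\begin{proof}
By Fact~\ref{fa:refine} we may take $j=1$. The matrix $M_i$ has a block for each component $W$ of $\graph-U_i$. This block is the Laplacian of $\graph[W]$ plus $\mathrm{diag}(d_v)$, where $d_v$ is the conductance from $v$ to $U_i$. Take two copies of $\graph[W]$, and join the two copies of each $v$ by a conductance $d_v/2$. This network is connected. If we inject $\vec r$ into one copy and $-\vec r$ into the other, half the difference of the potentials solves the block. Each node simulates both its copies and runs $q$ executions of Fact~\ref{fa:solver} in lockstep. It remains to perform an aggregation of congestion $\rho\lesssim q$ in which every part lies in a cluster of level $i$.

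Let $t=\ell_i$ if the topology is known, and $t=\sqrt{n\rho}$ otherwise. Each node becomes a \emph{gateway} of each of its parts independently, with probability $\min\{1,\Theta(\log n)/t\}$. Each part grows a breadth-first forest of depth $t$ from its gateways and aggregates along it. W.h.p.\ the forest covers every part that has a gateway, and the other parts have fewer than $t$ nodes. A part of the second kind doubles the probability until it has gateways. It then has $O(\log n)$ of them w.h.p., aggregates in the same way, and floods their values. Each part uses $\Ot(t)$ rounds and $\Ot(1)$ messages per edge. By Fact~\ref{fa:delay}, all this takes $\Ot(t+\rho)$ rounds.

We must still combine the values of the gateways chosen at the first attempt, after which the results are sent back down the forests. If the topology is unknown, these $\Ot(n\rho/t)$ values are broadcast on the cluster trees in $\Ot(\ell_i+\sqrt{n\rho})$ rounds.

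Suppose the topology is known, and fix a cluster $C$. Apply Lemma~\ref{le:decomp} to the demand $1/(2t|C|)$ between all ordered pairs. This gives each pair a random path of $\Ot(t)$ hops, and the path of a uniformly random pair visits any given node with probability $\Ot(t/|C|)$. For each part, form the binary trie of the identifiers of its gateways. The common random string places each vertex of the trie at an independent uniform node of $C$, and selects the paths. Gateways send their values to the leaves, values are combined level by level, and the result retraces these routes.

The packets from gateways to leaves are independent, and their expected load on a node is $\Ot(\rho|C|/t)\cdot\Ot(t/|C|)=\Ot(\rho)$. At each later level there are $\Ot(1+\rho|C|/t)$ packets. Those sent by left children have independent uniform endpoints, and so do those sent by right children. The expected load is again $\Ot(\rho)$. By the Chernoff bound and Fact~\ref{fa:delay}, each of the $O(\log n)$ levels takes $\Ot(t+\rho)$ rounds.
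\end{proof}

Next we multiply dense matrices. Fix a constant $\omega'$ with $\omega<\omega'\le3$, and let $\mu=2-2/\omega'$.

\begin{lemma}\label{le:dense}
Suppose a cluster of level $i$ contains $k$ terminals of level $i$, and these hold the rows of a $k\times k$ matrix $Z$. After a setup, they can multiply $Z$ by any $k\times q$ matrix held by rows, and obtain the product by rows. If all entries have $O(j)$ digits, the setup takes $\lesssim\ell_i+js$ rounds and each product takes $\lesssim\ell_i+jg$ rounds, for each of the following choices:
\begin{enumerate}
\item[(a)] $s=k^{\mu}$ and $g=qk^{\mu-1}+k^{\mu/2}$, if the topology is known;
\item[(b)] $s=k$ and $g=q\sqrt k$, if the topology is known;
\item[(c)] $s=k^2$ and $g=qk$, if it is unknown.
\end{enumerate}
\end{lemma}
\begin{proof}
For (c), send everything to the root of the cluster tree. For (a) and (b), recall that terminals have weight at least $1/(2\lambda\sigma)=n^{-o(1)}$ in the layout. By Lemma~\ref{le:decomp}, random choice of paths and Fact~\ref{fa:delay}, any fixed pattern in which each terminal sends and receives at most $x$ digits takes $\lesssim\ell_i+x$ rounds.

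For (b), cut $Z$ into $\lfloor\sqrt k\rfloor^2$ tiles of side $O(\sqrt k)$ and give each to a different terminal. Each entry of the right factor is sent to the $O(\sqrt k)$ tiles that use it, and the partial sums are returned to their rows.

For (a), fix a bilinear algorithm over $\mathbb Q$ that multiplies $d_0\times d_0$ matrices with at most $d_0^{\omega'}$ products. Let $d$ be the largest power of $d_0$ with $d^{\omega'}\le k$. Pad both factors with zeros, cut them into $d\times d$ blocks, and apply the algorithm recursively. There are $O(\log n)$ stages of linear combinations on each factor separately, then at most $k$ products of blocks, then $O(\log n)$ further stages of linear combinations. Each stage has at most $k$ blocks, which we give to different terminals. Each block depends on $O(1)$ blocks of the previous stage and is used $O(1)$ times. After clearing denominators the arithmetic is exact, and entries grow by $O(\log n)$ bits.

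The stages on $Z$ form the setup, and their blocks have $\lceil k/d\rceil^2=O(k^\mu)$ entries. All other blocks have $\lceil k/d\rceil\lceil q/d\rceil=O(qk^{\mu-1}+k^{\mu/2})$ entries. Moving between rows and blocks stays within the same bounds.
\end{proof}

\subsection{Correctness and rate of convergence}

Once the inverses are in place, a digit costs about as much at level $i$ as at level $0$.

\begin{lemma}\label{le:rate}
Let $0\le i\le I$ and $g\ge q$. Suppose that a $(q,1)$-solve for $M_0$ takes $\lesssim\ell+g$ rounds. Suppose also that, for $1\le i'\le i$, the matrix $\Sigma_{i'}^{-1}$ can be applied to $q$ vectors, to $j_{i'}+O(1)$ digits, in $\lesssim j_{i'}(\ell+g)$ rounds. Then a $(q,j)$-solve for $M_i$ takes $\lesssim(j+j_i)(\ell+g)$ rounds.
\end{lemma}
\begin{proof}
Let $T_i(j)$ be this time. Evaluating \eqref{eq:elim} with $j_i+O(1)$ digits gives a $(q,j_i)$-solve for $M_i$. By Fact~\ref{fa:refine}, $T_0(j)\lesssim j(\ell+g)$ and
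\[
T_i(j)\le\lceil j/j_i\rceil\Big(2\,T_{i-1}\big(j_i+O(1)\big)+n^{o(1)}j_i(\ell+g)\Big).
\]
By induction, $T_i(j)\le A_i(j+j_i)(\ell+g)$, where $A_0=n^{o(1)}$ and $A_i=O(A_{i-1})+n^{o(1)}$. Since $I=O(\sqrt{\log n})$, every $A_i$ is $n^{o(1)}$.
\end{proof}

The last Schur complement couples the whole network, and is handled by broadcasting.

\begin{lemma}\label{le:top}
Let $c=|X_{I+1}|$, and suppose each of these terminals knows its row of $\Sigma=\Sigma_{I+1}$ to $j'+O(1)$ digits. A $(1,j')$-solve for $\Sigma$ can be done
\begin{enumerate}
\item[(a)] in $O\big(c^2j+\lceil j'/j\rceil(D+cj)\big)$ rounds, for any $1\le j\le j'$;
\item[(b)] in $\Ot\big(j'(D+c)\big)$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
Broadcasting $x$ digits to all nodes takes $O(D+x)$ rounds. We apply Fact~\ref{fa:refine} to the approximate rows, which loses $O(1)$ digits. For (a), broadcast $\Sigma$ once, to $j+O(1)$ digits. In each refinement step, broadcast the residual to $j+O(1)$ digits. Every node then computes the same correction locally.

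For (b), we first make a spectral sparsifier known to all, by the halving scheme of \cite{KLMMS}. The matrix $\Sigma$ is the grounded Laplacian of a network on $X_{I+1}\cup\{\sink\}$. Assign each of its edges to one terminal endpoint. That endpoint reads the conductance off its approximate row, replacing a negative value by $0$. This defines a grounded Laplacian $\Sigma'$ that is spectrally within a factor $1\pm0.01$ of $\Sigma$.

For $\theta=N,N/2,\dots$, we maintain a commonly known constant-factor approximation of $\Sigma'+\theta\,\mathrm{Id}$, starting from $N\,\mathrm{Id}$. The approximation for $2\theta$ gives all effective resistances of $\Sigma'+\theta\,\mathrm{Id}$ within a constant factor. Sampling by them \cite{SS} yields $O(c\log n)$ reweighted edges that approximate this matrix within $1\pm0.01$. These edges are broadcast, with $O(\log n)$ bits per weight. After $O(\log n)$ steps $\theta<1/(100N)$, and all nodes know a matrix $H$ within $1\pm0.1$ of $\Sigma$.

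The iteration $\vec x\leftarrow\vec x+H^{-1}(\vec r-\Sigma\vec x)$ at least halves the error in the $\Sigma$-norm. Each step needs one broadcast of the residual. So $O(\log n)$ steps with $O(1)$ digits give a $(1,1)$-solve, which we refine.
\end{proof}

\subsection{Time complexity}

It remains to choose $\ell$ and $J$.

\begin{theorem}\label{thm:upper}
Let $\log^2n\le B\le n^{1/3}$ and $\log^2 n\le D\le n$. W.h.p., $B$ bits of all potentials can be computed in the following numbers of rounds.
\begin{enumerate}
\item If the topology is known, $n^{o(1)}\big(\Phi+(nB)^\gamma\big)$, for any constant $\gamma>\frac{2\omega-2}{3\omega-2}$. Since $\omega<2.373$ \cite{LeGall}, we may take $\gamma=0.537$.
\item If the topology is known, $n^{o(1)}\big(\sqrt n\,B^{3/4}+DB\big)$.
\item If the topology is unknown, $O(D)+n^{o(1)}(nB)^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Decreasing $\gamma$ if needed, choose $\omega'$ so that $\gamma=\mu/(\mu+1)$. Let $T=\Phi+(nB)^\gamma$, $J=B$ and $\ell=T/B$. Then $K=nB/T$, so $K^\mu\le T$. Moreover $B^2\le\sqrt{nB}\le T$, so $BK^{\mu/2}\le T$.

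By Lemmas~\ref{le:direct} and \ref{le:dense}(a), Lemma~\ref{le:rate} applies to all levels already processed, with $g=qK^{\mu-1}+K^{\mu/2}$. Computing $\Sigma_i$ is a solve for $M_{i-1}$ on the $q\lesssim K/j_i$ columns of $F_i$, to $j_i+O(1)$ digits, followed by an exchange between neighbours. This takes
\[
\lesssim j_i\Big(\ell+\frac{K}{j_i}K^{\mu-1}+K^{\mu/2}\Big)\lesssim B\ell+K^\mu+BK^{\mu/2}\le3T
\]
rounds.

To invert a computed block $\Sigma$, iterate $Z\leftarrow2Z-Z\Sigma Z$ from $Z=\mathrm{Id}/N$, rounding to $j_i+O(1)$ digits. The matrix $E=\mathrm{Id}-\Sigma Z$ initially has norm at most $1-1/(2N^2)$. Each step replaces it by $E^2$, up to $\Sigma$ times the rounding error. So $O(\log n)$ steps suffice. By Lemma~\ref{le:dense}(a), these steps and the final setup take $\lesssim\ell_i+j_i(K/j_i)^\mu\lesssim T$ rounds.

Step 3 consists of two $(1,O(B))$-solves for $M_I$, which take $\lesssim B(\ell+K^{\mu/2})\lesssim T$ rounds, and one for $\Sigma_{I+1}$. The latter has $c\lesssim K/B=n/T$ terminals, and $cB\lesssim K\le T$. If $DB\le n^{2/3}$, the minimum in \eqref{eq:phi} is $DB$, and Lemma~\ref{le:top}(b) takes $\lesssim T$ rounds. Otherwise $T\ge(n^2DB)^{1/4}\ge n^{2/3}$, and we use Lemma~\ref{le:top}(a) with $j=\lceil DB/T\rceil$. Then $\lceil B/j\rceil D\le2T$ and
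\[
c^2j\lesssim\frac{n^2}{T^2}\Big(\frac{DB}{T}+1\Big)\le2T .
\]

\emph{Part 2.} Let $J=\lceil\sqrt B\rceil$ and $\ell=\sqrt n/B^{1/4}$, so that $K=\sqrt n\,B^{1/4}$. We now carry out Step 2 without dense products. For $i\le I$, the matrix $\Sigma_i^{-1}$ is the block of $M_i^{-1}$ on $X_i$. Lemma~\ref{le:direct} at level $i$ computes it directly, in $\lesssim j_i(\ell_i+K/j_i)\lesssim B\ell+K$ rounds. We set it up as in Lemma~\ref{le:dense}(b). Lemma~\ref{le:direct} at level $I$ computes $\Sigma_{I+1}$ within the same bound.

Lemma~\ref{le:rate} now applies with $q=1$ and $g=\sqrt K\le\ell$. The last level has $\lesssim K/J\le\ell$ terminals. By \eqref{eq:elim} and Lemma~\ref{le:top}(b), a $(1,J)$-solve for $M$ takes $\lesssim J(\ell+D)$ rounds. Refining $\lceil B/J\rceil$ times gives a total of $\lesssim B(\ell+D)$.

\emph{Part 3.} Let $J=B$ and $K=(nB)^{1/3}$, so that $B\ell=K^2=\sqrt{nKB}=(nB)^{2/3}$. By Lemmas~\ref{le:direct} and \ref{le:dense}(c), Lemma~\ref{le:rate} applies with $g=qK+\sqrt{nq}$. Computing $\Sigma_i$ takes $\lesssim B\ell+K^2+\sqrt{nKB}$ rounds. Its blocks are gathered and inverted at the roots of the clusters within the same bound.

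In Step 3, the solves for $M_I$ take $\lesssim B(\ell+K+\sqrt n)\lesssim K^2$ rounds, because $B\le\sqrt n$. For $\Sigma_{I+1}$ we use Lemma~\ref{le:top}(a) with $j=j'$, which takes $O(D)+n^{o(1)}K^2$ rounds. The diameter enters only here and in Step 1.
\end{proof}

\section{A lower bound for all protocols}\label{se:lower}

In Lemma~\ref{le:top}(a), an investment of $c^2j$ digits buys $j$ digits of accuracy per exchange. We now show that no protocol does essentially better. We first prove this for two parties and a nonsymmetric linear system, and then realize that system with resistors.

\subsection{Convergence rate of two-party protocols}

Let $c\ge2$ and $0<\delta\le1/(4c)$. Alice holds a matrix $P$ and Bob holds a matrix $Q$. These are independent and uniform in $[0,1]^{c\times c}$. Bob wants to approximate the vector $\vec x$ defined by
\begin{equation}\label{eq:system}
\vec x=\vec 1+\delta P\vec y,\qquad \vec y=\vec 1+\delta Q\vec x .
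\end{equation}
The system is a contraction, and $\vec x,\vec y\in[1,2]^c$. Differentiating with $Q$ fixed gives
\begin{equation}\label{eq:deriv}
d\vec x=G\,(dP)\,\vec y,\qquad\text{where } G=\delta(\mathrm{Id}-\delta^2PQ)^{-1}\text{ and }|\det G|\ge(\delta/2)^c .
\end{equation}

We write $\ent$ for differential entropy in nats. It is at most $0$ for distributions on a unit cube. The first lemma says that independent copies of a vector of large entropy span a large volume.

\begin{lemma}\label{le:det}
Let the columns of the $c\times c$ matrix $Y$ be independent copies of a random vector in $[1,2]^c$ with entropy $-H>-\infty$. Then $\ex\ln|\det Y|\ge-H-O(c\ln(c+H))$.
\end{lemma}
\begin{proof}
We begin with a crude bound. A uniform point of $[1,2]^c$ is within distance $t$ of a given hyperplane with probability at most $2\sqrt c\,t$. So its distance from a proper subspace, raised to the power $-1/2$, has mean at most $3c$. The absolute determinant is the product of the distances of the columns from the span of their predecessors. Hence a matrix $Y_0$ with independent uniform columns has $\ex|\det Y_0|^{-1/2}\le(3c)^c$. The relative entropy of $Y$ with respect to $Y_0$ is $cH$, so the Gibbs variational inequality gives
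\[
-\tfrac12\,\ex\ln|\det Y|\le cH+c\ln(3c).
\]
Since $|\det Y|\le(2c)^c$, it follows that $\ex\big|\ln|\det Y|\big|=O(c(c+H))$.

Let $\vec y_0$ be one more independent copy, and let $\vec t=Y^{-1}\vec y_0$. Then
\[
-H=\ent(\vec y_0\mid Y)=\ent(\vec t\mid Y)+\ex\ln|\det Y| .
\]
By Cramer's rule, $|t_k|$ is the ratio of two variables that are each distributed as $|\det Y|$. So $\ex\ln|t_k|=0$ and $\ex\big|\ln|t_k|\big|=O(c(c+H))$. The function $1/\big(4|t|(1+|\ln|t||)^2\big)$ is a probability density on $\mathbb R$. Bounding entropy by cross entropy, and then using Jensen's inequality, we get
\[
\ent(\vec t\mid Y)\le\sum_{k=1}^c\ex\Big[\ln4+\ln|t_k|+2\ln\big(1+\big|\ln|t_k|\big|\big)\Big]=O(c\ln(c+H)).\qedhere
\]
\end{proof}

The key step is that neither party can know much more about the solution than the other.

\begin{lemma}\label{le:balance}
Let $\Pi$ be the transcript of a deterministic protocol that sends at most $\Gamma$ bits, in messages of fixed lengths. Let $\alpha=-\ent(\vec x\mid Q,\Pi)$, $\beta=-\ent(\vec y\mid P,\Pi)$ and $\Lambda=\ln(c(\Gamma+2)/\delta)$. Then
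\[
\alpha,\beta\le\Gamma+c\ln(2/\delta)\qquad\text{and}\qquad|\alpha-\beta|\le\Gamma/c+O(c\Lambda).
\]
\end{lemma}
\begin{proof}
Fix $Q$ and all columns of $P$ but the first. By \eqref{eq:system}, $\vec x$ determines $\vec y$ and then the first column. By \eqref{eq:deriv}, the map from this column to $\vec x$ has Jacobian $y_1^c|\det G|\ge(\delta/2)^c$. Hence $\ent(\vec x\mid Q)\ge-c\ln(2/\delta)$. Conditioning on $\Pi$ loses at most $\Gamma$. This bounds $\alpha$, and $\beta$ is symmetric.

Now condition on a transcript $\Pi=\pi$ of positive probability. The matrices $P$ and $Q$ remain independent. Draw one copy of $P$ and $c$ copies $Q_1,\dots,Q_c$, independently, from their conditional laws. Let $(\vec x_k,\vec y_k)$ solve \eqref{eq:system} for $(P,Q_k)$, and let $X$ and $Y$ be the matrices with these columns. Given $P$, the columns of $Y$ are independent with a common density, so $Y$ is almost surely invertible.

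Fix $Q_1,\dots,Q_c$. Then $X$ determines $Y$, and $X=\vec1\vec1^\top+\delta PY$. So the map $P\mapsto X$ is injective where $Y$ is invertible. By \eqref{eq:deriv}, its differential sends $dP$ to $(dP)Y$ and then multiplies each column by the corresponding matrix $G$. Its Jacobian is therefore at least $|\det Y|^c(\delta/2)^{c^2}$. By subadditivity and a change of variables,
\[
c\,\ent(\vec x\mid Q,\pi)\ \ge\ \ent(X\mid Q_1,\dots,Q_c,\pi)\ \ge\ \ent(P\mid\pi)+c\,\ex\big[\ln|\det Y|\ \big|\ \pi\big]-c^2\ln(2/\delta).
\]

Average over $\pi$. We have $\ent(P\mid\Pi)\ge-\Gamma$. Lemma~\ref{le:det}, applied for each $(P,\pi)$, and Jensen's inequality give $\ex\ln|\det Y|\ge-\beta-O(c\ln(c+\beta))\ge-\beta-O(c\Lambda)$. Dividing by $c$ yields $\alpha\le\beta+\Gamma/c+O(c\Lambda)$. The other direction is symmetric.
\end{proof}

\begin{theorem}\label{thm:twoparty}
Consider a randomized protocol with $R$ messages of fixed lengths and $\Gamma$ bits in total. Suppose that, with probability at least $2/3$, Bob outputs a vector within $\eta<1/2$ of $\vec x$ in the maximum norm. Then, with $\Lambda$ as above,
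\[
\ln\frac1\eta=O\Big(\frac\Gamma c+\Lambda\Big)\qquad\text{and}\qquad
\ln\frac1\eta=O\Big((R+1)\Big(\frac{\Gamma}{c^2}+\Lambda\Big)\Big).
\]
\end{theorem}
\begin{proof}
By averaging, we may fix the randomness. Conditioning on whether Bob succeeds shows that at the end $\alpha\ge\frac23c\ln\frac1{2\eta}-\ln2$. The first bound now follows from Lemma~\ref{le:balance}.

For the second, follow $\alpha$ and $\beta$ along the protocol. Both start at most $c\ln(2/\delta)$. A message of Alice is a function of $P$ and the earlier messages, so it leaves $\beta$ unchanged. Likewise, a message of Bob leaves $\alpha$ unchanged. By Lemma~\ref{le:balance}, each message therefore increases $\max\{\alpha,\beta\}$ by at most $\Gamma/c+O(c\Lambda)$.
\end{proof}

\subsection{Realizing the system with resistors}

At our accuracy no edge is negligible, not even those added to keep the diameter small. We account for all of them exactly. The first step is to build real conductances from discrete ones.

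\begin{lemma}\label{le:ladder}
For every real $f\ge1$ there is a two-terminal network whose effective conductance is within $2\cdot4^{-B}$ of $f$. Its topology depends only on $B$. It has $O(B)$ nodes, one terminal is adjacent to all the others, and its conductances are positive multiples of $1/4$ bounded by $\max\{f,3\}$.
\end{lemma}
\begin{proof}
The increasing map $\psi(x)=x/(1+x)$ sends $[1,3]$ onto $[\frac12,\frac34]$ and is $\frac14$-Lipschitz on $[1,\infty)$. Starting from $f_0=f$, we can thus write $f_t=e_t+\psi(f_{t+1})$, with $e_t$ a positive multiple of $1/4$ and $f_{t+1}\in[1,3]$. Take a path $u_0,\dots,u_B$ of unit conductances and one more node $v$. Join $u_t$ to $v$ by $e_t$ for $t<B$, and join $u_B$ to $v$ by $3$. The conductance between $u_0$ and $v$ obeys the same recursion, with $f_B$ raised to $3$.
\end{proof}

Let $m=2c+1$ and $\delta=1/(10m)$. Let $s$ be a power of two, and let $d\le s$. The network has $2m$ \emph{lines}, indexed by $(k,\pm)$ for $1\le k\le m$. Each line is a path with $2s+d$ nodes, and the nodes in the same position form a \emph{column}. A complete binary tree, the \emph{left tree}, has one leaf for each of the first $s$ columns, joined to all nodes of that column. The \emph{right tree} does the same for the last $s$ columns. A gadget built by Alice is attached to the first column and its leaf. A gadget built by Bob is attached to the last column and its leaf. The source and the sink are the last nodes of the lines $(m,+)$ and $(m,-)$.

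\begin{proposition}\label{pr:network}
Suppose that $cs+c^2B$ is at most a small enough constant times $n$. The gadgets and conductances can be chosen so that:
\begin{enumerate}
\item there are at most $n$ nodes, the diameter is at most $2d+O(\log n)$, and the conductances are integers in $[1,n^8]$;
\item the topology is fixed, only the conductances of Alice's gadget depend on $P$, and only those of Bob's gadget depend on $Q$;
\item the potentials in the last column, given within $2^{-B}$, determine $\vec x$ within $n^{O(1)}2^{-B}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first allow real conductances. Edges of lines have conductance $n^5$. Edges inside the trees, and edges from leaves to columns, have conductance $n^{-2}$.

Call a symmetric $m\times m$ matrix $X$ \emph{realizable} if $X_{kk}\ge4m$ and $|X_{kk'}|\le2$ for $k\ne k'$. Its gadget joins the ends of the lines $(k,\pm)$ and $(k',\pm)$, for $k\neq k'$, by $2-X_{kk'}/2$ if the signs agree and by $2+X_{kk'}/2$ if they differ. It also joins the ends of $(k,\pm)$ to the leaf by $X_{kk}-4(m-1)$. If the ends have potentials $\pm z_k$ and the leaf has potential $0$, the gadget draws current $(X\vec z)_k$ from the end of $(k,+)$.

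Swapping the signs is a symmetry of the network that exchanges source and sink. After a shift, the potentials are therefore antisymmetric, and both trees are at potential $0$. Eliminate the inner nodes of a line, with the trees held at $0$. The line and its edges to the leaves then act on the two ends as a matrix
\[
\begin{pmatrix}g_0&-g_1\\-g_1&g_0\end{pmatrix},
\]
which is the same for all lines. Its quadratic form is the least energy of an extension of the end values. The end values $(1,0)$ and $(1,1)$ give $g_0\ge n^4$ and $0\le g_0-g_1\le1/n$.

For $\vec z=(\vec u,\vec v,\xi)\in\mathbb R^c\times\mathbb R^c\times\mathbb R$, define symmetric matrices $S_P$ and $S_Q$ by
\begin{align*}
\delta\,\vec z^\top S_P\vec z&=\|\vec u-\delta P\vec v-\delta\xi\vec1\|^2-\tfrac12\|\vec u\|^2+\tfrac12\|\vec v\|^2+\tfrac12\xi^2,\\
\delta\,\vec z^\top S_Q\vec z&=\|\vec v-\delta Q\vec u-\delta\xi\vec1\|^2+\tfrac12\|\vec u\|^2-\tfrac12\|\vec v\|^2+\tfrac12\xi^2 .
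\end{align*}
Each differs from $5m\,\mathrm{Id}$ by at most $1$ in every entry. Bob builds the gadget of $S_Q$. Alice compensates for the lines by building the gadget of $X=g_1^2(g_0\,\mathrm{Id}-S_P)^{-1}-g_0\,\mathrm{Id}$. This matrix is realizable, because
\[
X=\Big(\frac{g_1^2}{g_0}-g_0\Big)\mathrm{Id}+\frac{g_1^2}{g_0^2}\Big(S_P+S_P^2(g_0\,\mathrm{Id}-S_P)^{-1}\Big)
\]
is within $O(1/n)$ of $S_P$ in norm.

Let $\pm\vec z$ be the potentials in the last column. Eliminating the first column leaves the matrix $S_Q+g_0\,\mathrm{Id}-g_1^2(X+g_0\,\mathrm{Id})^{-1}=S_Q+S_P$, with a unit current entering at coordinate $\xi$. So $\vec z$ minimizes
\[
\frac1{2\delta}\Big(\|\vec u-\delta P\vec v-\delta\xi\vec1\|^2+\|\vec v-\delta Q\vec u-\delta\xi\vec1\|^2+\xi^2\Big)-\xi .
\]
By \eqref{eq:system}, the minimizer is $\vec z=(\delta^2\vec x,\delta^2\vec y,\delta)$.

Finally, replace each of the $O(c^2)$ gadget edges by the network of Lemma~\ref{le:ladder}, merging parallel edges. The inverse of the grounded Laplacian has norm $n^{O(1)}$, so potential differences change by $n^{O(1)}4^{-B}$. Multiplying all conductances by $4n^2$ makes them integers and divides the potentials by $4n^2$. The network has $O(cs+c^2B)$ nodes. Every node is within $d/2+O(\log n)$ hops of the root of a tree, and the two roots are $d+O(\log n)$ hops apart.
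\end{proof}

\begin{lemma}\label{le:simulate}
Consider a protocol that runs for $T<s$ rounds on this network. Bob can obtain the outputs in the last column through a two-party protocol with $2\lceil T/d\rceil$ messages of fixed lengths and $O(T\log^2n)$ bits. If $T<d$, he needs no communication.
\end{lemma}
\begin{proof}
All randomness is public. Let $\mathcal R_t$ consist of Bob's gadget, the last $t+1$ columns, their leaves, and the ancestors of those leaves. Define $\mathcal L_t$ symmetrically on the left. We maintain that, after round $t$, Alice knows the states of all nodes outside $\mathcal R_t$ and Bob knows those outside $\mathcal L_t$. This holds for $t=0$.

To simulate round $t+1$, Alice needs the messages from $\mathcal R_t$ to the complement of $\mathcal R_{t+1}$. These travel on edges of the right tree that leave the path from its root to the leftmost leaf of $\mathcal R_t$. There are at most $\log_2s$ of them.

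The right tree is more than $d$ hops from $\mathcal L_t$. From his knowledge after round $t$ alone, Bob can therefore compute all messages that this tree sends in rounds $t+1,\dots,t+d$. He sends those that Alice needs in one batch, and she does the same for him. Both then advance by $d$ rounds, or to round $T$. The last claim holds because the last column is more than $d$ hops from $\mathcal L_0$.
\end{proof}

\subsection{Time complexity}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let $\log^2n\le B\le n^{1/3}$ and $\log^2n\le D\le n$. Every protocol that computes $B$ bits on all networks with at most $n$ nodes, diameter at most $D$ and integer conductances in $[1,n^8]$ needs $\Omega(\Phi/\log^2n)$ rounds in the worst case. This holds even if the topology is known.
\end{theorem}
\begin{proof}
Let $T$ be the number of rounds. Take a path from source to sink with $D-1$ edges, all of conductance $1$ except that the last may have conductance $2$. The potential of the source reveals that edge, so $T=\Omega(D)$.

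Let $T_0$ be the larger of $\sqrt{nB}$ and $\min\{DB,(n^2DB)^{1/4}\}$, and note that $T_0\le n^{5/6}$. It remains to prove $T=\Omega(T_0/\log^2n)$, and we may assume $D<T_0$ and $T<T_0$. Choose a power of two $s\in[T_0,2T_0)$. Let $d=\lfloor D/4\rfloor$ and $c=\lfloor\kappa n/T_0\rfloor$, for a small constant $\kappa>0$. Then $cs\le2\kappa n$ and $c^2B\le\kappa^2n$. So Proposition~\ref{pr:network} applies, and the diameter is at most $D$.

By Lemma~\ref{le:simulate}, Theorem~\ref{thm:twoparty} applies with $\Gamma=O(T\log^2n)$, with $\Lambda=O(\log n)=o(B)$, and with $\ln(1/\eta)=\Omega(B)$. Its first bound excludes a protocol without communication, so $T\ge d$ and $R+1=O(T/D)$. The two bounds then read
\[
B=O\Big(\frac{T\log^2n}{c}\Big),\qquad
B=O\Big(\frac TD\Big(\frac{T\log^2n}{c^2}+\log n\Big)\Big).
\]

If $T_0=\sqrt{nB}$, then $cB=\Omega(T_0)$ and the first bound suffices. Otherwise $T_0\le DB$ and $T_0^4\le n^2DB$. The second bound then gives either $T\log n=\Omega(DB)=\Omega(T_0)$, or
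\[
T^2\log^2n=\Omega(c^2DB)=\Omega(n^2DB/T_0^2)=\Omega(T_0^2).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:tight}
In the range of Theorem~\ref{thm:lower}, the worst-case number of rounds needed to compute $B$ bits satisfies the following.
\begin{enumerate}
\item If $\sqrt n\le D\le n^{2/3}/B$, it is $n^{\pm o(1)}DB$, whether or not the topology is known.
\item If $D\ge(nB)^{2/3+\eta}$ for a constant $\eta>0$, it is $\Theta(D)$, whether or not the topology is known.
\item If the topology is known, $D\ge\sqrt n$ and $B\le n^{0.3}$, it is $n^{\pm o(1)}\Phi$.
\item If the topology is known and $\omega=2$, it is $n^{\pm o(1)}\Phi$ throughout.
\end{enumerate}
\end{cor}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} and the bound $\Omega(D)$ in its proof. The upper bound in (1) is the solver of \cite{FGLPSY} with Fact~\ref{fa:refine}. The upper bound in (2) is Theorem~\ref{thm:upper}(3). For (3), the case $DB\le n^{2/3}$ is (1). Otherwise $\Phi\ge n^{5/8}B^{1/4}\ge(nB)^{0.537}$, and Theorem~\ref{thm:upper}(1) applies. For (4), let $\gamma$ tend to $1/2$ in Theorem~\ref{thm:upper}(1).
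\end{proof}

\section{Beyond geometric convergence: An outlook}\label{se:outlook}

A convergence rate alone does not describe the effort that a network needs to solve Kirchhoff's equations. At intermediate diameters, every few bits cost another crossing of the network, whatever the agents send. At other diameters, or at higher precision, agents who know the topology can spend early rounds to make later bits cheaper.

Two gaps remain. First, for small diameter we do not know whether $\sqrt{nB}$ rounds can be reached without assuming $\omega=2$. Second, parts 1 and 2 of Theorem~\ref{thm:upper} assume a known topology. This suits settings where conductances change on a fixed graph, such as the adaptive networks that motivated \cite{BBN}. The assumption is used only for the separators and routes of Lemma~\ref{le:decomp}. A fast distributed construction of them would be the natural way to remove it.

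\end{document}
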